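# Identifying timed automata from run-length data and the power of slow clocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic timed automata (DTAs) with two clocks cannot be identified efficiently from labeled strings that are written out in full. We show that the boundary moves when an example may write a repeated block once, with a binary exponent. Call a clock *slow* if its constants are binary and *fast* if they are unary. For discrete-time DTAs with one slow clock and any fixed number of fast clocks, we prove that: i) equivalence is decidable in polynomial time, with a distinguishing string of polynomial run-length size, and ii) the class is identifiable in the limit from polynomial time and run-length data, by an algorithm that returns a two-clock DTA. Neither restriction on the clocks can be dropped: efficient identification from such data is impossible with two slow clocks, and also with unboundedly many fast clocks.

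*Keywords:* deterministic timed automata, identification in the limit, equivalence, compressed strings

## 1. Introduction

Real-time systems often combine two time scales. A connection may need a heartbeat every few milliseconds and be renewed after a day. A timed automaton [1] models this with one clock for the heartbeat and one for the day, and it stays small because the length of the day is written in binary.

Verwer, de Weerdt and Witteveen [16] asked which deterministic timed automata (DTAs) can be identified efficiently. They proved that one-clock DTAs can, and that their equivalence problem is in coNP. They also proved that two-clock DTAs cannot, and asked for larger classes that can. Their counterexample is a system of the kind just described. One clock forces an event in every time unit while the other waits for $2^j$ time units, so every accepted string is exponentially long.

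That string is long, but it is one short block repeated many times. We therefore let examples write repetitions in binary, as they already write delays. This disposes of the particular string, but it is far from clear that it suffices in general. Comparing two automata involves two slow clocks that are reset independently, and two such clocks can force strings that do not compress. A learner must also recover a model with exponentially many behaviors from polynomially many examples, without seeing clocks or resets.

Later work has concentrated on query learning: for one clock [3, 7, 18], for several clocks through region-based constructions [13, 17], and for one timer with observable timeouts [14]. None of these gives a bound polynomial in the binary size of the automata considered here. For general two-clock automata, even reachability is PSPACE-complete [8]. Deterministic one-counter automata have efficient equivalence and learning algorithms [4, 11], but unfolding a binary constant into such an automaton takes exponential space.

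As in [16], time is discrete throughout. Our main results are:

1. DTAs with two slow clocks, or with unboundedly many fast clocks, are not efficiently identifiable from run-length data (Theorem 1).
2. For one slow clock and a fixed number of fast clocks, equivalence is decidable in polynomial time, and a distinguishing string in run-length form is computable in polynomial time (Theorem 2).
3. These DTAs are efficiently identifiable from run-length data, and the result is a DTA with one slow and one fast clock (Theorem 3).

The class in results 2 and 3 contains all one-clock DTAs as well as the counterexample of [16]. Result 2 thus also improves the coNP bound of that paper.

We use several earlier ideas. Folding small clocks into the finite control appears in [2]. Comparing a configuration with a copy whose counter never runs out is the central idea of Böhm, Göller and Jančar [4]. The normal form for paths goes back to [5, 15], and closing a set of pairs under successors to [10]. Answering a learner's questions from a characteristic set is the method of [9].

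Sections 2 and 3 give the definitions. Sections 4, 5 and 6 prove the three results, and Sections 7 and 8 discuss them.

## 2. Timed automata with slow and fast clocks

A *timed string* is a sequence $(a_1,t_1)\dots(a_j,t_j)$ of events $a_i\in\Sigma$, each preceded by a delay $t_i\in\mathbb N$. A DTA has locations, an initial location, final locations, and clocks that start at $0$. A transition carries an event, a set of clocks to reset, and a guard, which is a conjunction of constraints $x\le c$ and $x\ge c$. At most one transition is enabled for each location, event and valuation. Missing transitions lead to a rejecting sink.

**Definition 1.** *(slow and fast clocks)* The class $\mathcal C(s,k)$ consists of the DTAs with at most $s$ *slow* clocks, whose constants are written in binary, and at most $k$ *fast* clocks, whose constants are written in unary.

Let $\bullet$ denote a *tick* of one time unit, and let $\Gamma=\Sigma\cup\{\bullet\}$. We identify a timed string with the word $\bullet^{t_1}a_1\cdots\bullet^{t_j}a_j$. The *duration* $\|w\|$ of a word $w\in\Gamma^*$ is its number of ticks. Its *label* (accepted or rejected) is that of the timed string obtained by deleting its trailing ticks.

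**Definition 2.** *(run-length form)* A *run-length form* of a word is an expression $\sigma_1^{e_1}\cdots\sigma_j^{e_j}$ for it, where each *block* $\sigma_i$ is a list of events and delays $\bullet^t$. Delays and exponents are written in binary.

**Example 1.** A DTA in $\mathcal C(1,1)$ can require that every delay is at most $1$ and that the total duration is at least $2^j$. Its shortest string has $2^j$ events, but the form $(\bullet a)^{2^j}$ has size $O(j)$.

Lengths, prefixes and suffixes of run-length forms are easy to compute, and taking a suffix adds at most one block. Equality of the words described by two forms is decidable in polynomial time, since this holds for straight-line programs [12].

Consider a DTA with slow clock $x$ and $k$ fast clocks whose constants are at most $m$. Cut $\mathbb N$ into intervals that start at $0$, and at $c$ and $c+1$ for every constant $c$ compared with $x$. The last interval is infinite.

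**Definition 3.** *(configuration)* A *mode* $q$ consists of a location, the values of the fast clocks capped at $m+1$, and an interval, whose length we denote by $\mathrm{len}(q)$. A *configuration* is a pair $(q,r)$ with a *counter* $r\in\{1,2,\dots,\infty\}$. It is *fresh* if $r=\mathrm{len}(q)$.

The counter is the time left until $x$ leaves its interval. Letters act on configurations as follows.

- A tick advances the fast clocks and, if $r>1$, decrements $r$ (with $\infty-1=\infty$).
- A tick with $r=1$ is an *expiry*. It leads to the fresh configuration in the next interval, or in the same interval if that is the last one.
- An event fires the transition determined by the mode. If this resets $x$, it leads to the fresh configuration in the first interval. Otherwise the interval and the counter stay the same.

From now on, "reset" means a reset of the slow clock unless another clock is named. We apply these rules to all values of $r$, including those that no computation produces. In particular, $(q,\infty)$ behaves as if $x$ were stopped until its next reset. The number of modes is polynomial in the size of the DTA and in $(m+2)^k$.

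We write $\kappa w$ for the configuration reached from $\kappa$ by $w$. Each mode has an *output*, which for now says whether its location is final. A word $s$ *separates* $\kappa$ from $\kappa'$ if $\kappa s$ and $\kappa's$ have different outputs. If no word does, they are *equivalent*, written $\kappa\sim\kappa'$.

A word is *plain* from $q$ if it causes no reset from $(q,\infty)$. Plain words are the paths of a finite graph on the modes. We use two facts repeatedly.

**(F1)** Let $\|w\|<r$. If $w$ is plain from $q$ and ends in $p$, then $(q,r)w=(p,r-\|w\|)$. If $w$ is not plain, then $(q,r')w$ is the same for all $r'\ge r$.

**(F2)** For finite $r$, a word separates $(q,r)$ from $(q,\infty)$ if and only if it has the form $\rho s$, where $\rho$ is plain from $q$ to some $p$, $\|\rho\|=r-1$, and $s$ separates $(p,1)$ from $(p,\infty)$.

Fact (F2) holds because the two computations have the same modes before the $r$-th tick, and coincide after any earlier reset.

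**Proposition 4.** *Given $\kappa$ and a run-length form of $w$, we can compute $\kappa w$ in time polynomial in the input size and the number $n$ of modes.*

*Proof.* A single delay is handled by arithmetic, and so is a power of a block without events. Simulate any other power $\sigma^e$ copy by copy. If $n$ consecutive copies cause no reset or expiry, the modes between copies have become periodic. A division then takes us to the copy containing the next expiry, or to the end. There are at most $n$ expiries between resets, so we reach each next reset in polynomial time. After $n|\sigma|+1$ resets, a fresh configuration has occurred twice at the same place in $\sigma$, and a division skips all remaining full periods. □

## 3. Efficient identification from run-length data

A *sample* for a language is a finite set of correctly labeled timed strings in run-length form. Its size is the total size of these forms. The alphabet is part of the input. We use the criterion of [16], which derives from [6], and change only the notation for examples.

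**Definition 5.** *(efficient identification)* A sample for $L$ is *characteristic* for an algorithm if the algorithm returns a DTA for $L$ on every sample for $L$ that contains it. A class is *efficiently identifiable from run-length data* if some polynomial-time algorithm has, for every $\mathcal A$ in the class, a characteristic sample for $L(\mathcal A)$ of size polynomial in $|\mathcal A|$.

As in the definition of [16], nothing is required of the result on other samples.

## 4. Not all DTAs are identifiable from run-length data

**Proposition 6.** *Both $\mathcal C(2,0)$ and $\bigcup_k\mathcal C(0,k)$ contain nonempty DTAs of size polynomial in $j$ whose accepted strings all need run-length forms of size $2^{\Omega(j)}$.*

*Proof.* For the first class, let $c=2^j$. The DTA reads $a$ and $b$ alternately. On $a$ it requires $x=c$ and resets $x$. On $b$ it requires $y=c+1$ and resets $y$. It stops and accepts at the first $b$ with $x=c$.

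The $i$-th $a$ occurs at time $ic$ and the $i$-th $b$ at time $ic+i$. The only accepted string therefore contains all the delays $1,\dots,c$. An event written in a run-length form is preceded by at most two different delays, one in the first copy of its block and one in the later copies. So at least $c/2$ events are written.

For the second class, let $p_1<\dots<p_j$ be the first $j$ primes and $P\ge2^j$ their product. One location has, for each $i$, a loop on $a_i$ that requires $y_i=p_i$ and resets $y_i$. A final event requires $y_i=p_i$ for all $i$. An accepted string lasts at least $P$, and $a_i$ occurs exactly at the positive multiples of $p_i$ before its end.

Consider a power $\sigma^e$ in a form of such a string, and let $d=\|\sigma\|$. Then $\sigma$ contains at least $d/2-1$ events. If $(e-1)d>p_j$, then $\sigma$ contains every $a_i$ and is repeated, so $P$ divides $d$ and $\sigma$ is exponentially long. Otherwise the power lasts at most $p_j+d$. Since the total duration is at least $P$, the form is exponentially large in either case. □

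**Theorem 1.** *Neither $\mathcal C(2,0)$ nor $\bigcup_k\mathcal C(0,k)$ is efficiently identifiable from run-length data.*

*Proof.* We argue as in [16, Lemma 9]. For large $j$, a polynomial characteristic sample for the DTA of Proposition 6 has no positive example. Its union with a characteristic sample for the empty language is then a sample for both languages, and the algorithm would have to return both. □

## 5. DTAs with one slow clock can be distinguished in polynomial time

In this section, $n$ is an upper bound on the number of modes. The arguments apply to any assignment of outputs to modes.

A *lasso* from $p$ to $p'$ in a graph labeled by $\Gamma$ consists of a path $u$ from $p$, a possibly empty cycle $v$ at its end, and a path $w$ from there to $p'$. Its *instances* are the words $uv^ew$ with $e\ge0$.

**Lemma 7.** *In a graph with $M$ vertices, we can list in polynomial time lassos from $p$ to $p'$, of length $O(M^2)$, such that:*

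1. *every path from $p$ to $p'$ has the duration of some instance;*
2. *if such a path $\rho$ has duration at least $M$, then its part up to the $M$-th tick determines a number $1\le d\le M$ such that every $t\ge M^2+M$ with $t\equiv\|\rho\|\pmod d$ is the duration of some instance.*

*Proof.* For each feasible duration below $M$, list a shortest path with that duration.

A path of duration at least $M$ visits some vertex $o$ at two times $i<i+d\le M$. Take a shortest path $u$ to $o$ of duration $i$, and a shortest cycle $v$ at $o$ of duration $d$. Take a path $w$ from $o$ to $p'$ of least duration subject to $\|uw\|\equiv\|\rho\|\pmod d$. We can choose $w$ simple in the product of the graph with $\mathbb Z_d$, so $|w|<Md$. Hence $\|uw\|\le\min(\|\rho\|,M^2+M)$, which gives both claims. There are polynomially many choices of $o$, $i$, $d$ and the residue, and each needs three shortest-path searches. □

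The next lemma is the main reason why one slow clock is tractable. If sufficiently many counter values give the same behavior, then it is the behavior of the stopped clock.

**Lemma 8.** *Let $r_0,\dots,r_n$ be distinct integers greater than $n^2+n$, and let $s$ separate $(q,r_0)$ from $(q,\infty)$. Then two of the configurations $(q,r_i)$ are separated by a word $\rho s'$, where $s'$ is a suffix of $s$, and $\rho$ is empty or a lasso instance of duration below $\max_i r_i$. This word is computable in polynomial time from a run-length form of $s$.*

*Proof.* Let $f(r)$ be the output of $(q,r)s$. If the values $f(r_i)$ are not all equal, $s$ itself works. So assume that they are equal, and hence all differ from $f(\infty)$.

By (F2), $s$ is plain through its first $n$ ticks. Let $d\le n$ be the number that this part determines in Lemma 7. Choose $r_i<r_j$ congruent modulo $d$, and put $\Delta=r_j-r_i$.

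We have $f(r_i)\ne f(\infty)$, while $f(r)=f(\infty)$ for $r>\|s\|$. Binary search therefore finds $r\in r_i+\Delta\mathbb N$ with
$$f(r)\ne f(\infty)=f(r+\Delta).$$
By (F2), $s=\rho_0s'$, where $\rho_0$ is plain from $q$ to some $p$ and has duration $r-1$. Since $r_i\equiv r\pmod d$, Lemma 7 gives an instance $\rho$ from $q$ to $p$ of duration $r_i-1$. Then
$$(q,r_i)\rho=(p,1)=(q,r)\rho_0,\qquad (q,r_j)\rho=(p,1+\Delta)=(q,r+\Delta)\rho_0 .$$
So $\rho s'$ separates $(q,r_i)$ from $(q,r_j)$. □

Put $B=n^2+2n$. Among any $B+1$ distinct finite counters, at least $n+1$ exceed $n^2+n$. This gives:

**Corollary 9.** *A configuration that is not equivalent to $(q,\infty)$ is equivalent to at most $B$ configurations $(q,r)$.*

We now turn this into an algorithm. A word is *quiet* for a pair of configurations if it causes no reset or expiry in either. The pair is *faulty* if a quiet word separates it. If $u$ is quiet and $ua$ is not, the pair reached by $ua$ is a *successor*. One of its members is fresh, so we write it as $(\alpha,(q,r))$ with $\alpha$ fresh.

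A set $\mathcal P$ of pairs *covers* this successor if it contains it, or if all of the following hold:

- $r$ is finite;
- $\mathcal P$ contains $(\alpha,(q,\infty))$;
- $\mathcal P$ contains $((p,1),(p,\infty))$ for every $p$ reached from $q$ by a plain word of duration $r-1$.

**Algorithm 1** Deciding whether $\kappa\sim\kappa'$

Start with $\mathcal P=\{(\kappa,\kappa')\}$ and repeat:

1. If a pair in $\mathcal P$ is faulty, return *inequivalent*.
2. If all successors of pairs in $\mathcal P$ are covered, return *equivalent*. Otherwise choose an uncovered successor $(\alpha,(q,r))$.
3. If $(\alpha,(q,\infty))\in\mathcal P$, add a missing pair $((p,1),(p,\infty))$ required for covering.
4. Otherwise add the successor. If $\mathcal P$ now has more than $B$ pairs $(\alpha,(q,r'))$ with finite $r'$, also add $(\alpha,(q,\infty))$.

**Proposition 10.** *Algorithm 1 decides equivalence in time polynomial in $n$ and the input size. For inequivalent configurations, a separating word in run-length form is computable within the same bound.*

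*Proof.* *Running time.* Step 3 adds at most $n$ pairs in total. Step 4 adds at most $B+2$ pairs for each of the at most $n^2$ choices of $\alpha$ and $q$. So $|\mathcal P|=O(n^4)$.

Quiet words are the paths in the product of two mode graphs whose duration is below both counters. Lemma 7 therefore decides faultiness. It also lists the successors as polynomially many families $(\alpha,(q,r))$, in which $r$ is fixed or ranges over a finite arithmetic progression.

To find an uncovered member of a family when $(\alpha,(q,\infty))\notin\mathcal P$, try its first $|\mathcal P|+1$ members. Otherwise, for each $p$ whose pair is missing, intersect the progression of values $r-1$ with the durations of the lassos from $q$ to $p$.

*The answer "equivalent" is correct.* Suppose not, and let $s$ be a shortest word separating any pair in the final set $\mathcal P$. It is not quiet, so a proper suffix $s'$ separates a successor $(\alpha,(q,r))$. By minimality this successor is not in $\mathcal P$. Since it is covered, $(\alpha,(q,\infty))$ is in $\mathcal P$, and $s'$ does not separate that pair. So $s'$ separates $(q,r)$ from $(q,\infty)$. By (F2), a suffix of $s'$ separates a pair $((p,1),(p,\infty))\in\mathcal P$, a contradiction.

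*The answer "inequivalent" is correct.* A faulty pair is separated by a lasso instance. We turn a word $s$ separating an added pair into a word separating an earlier pair.

- For a successor, prefix $s$ with the lasso instance and letter that lead to it.
- For the additional pair $(\alpha,(q,\infty))$ of step 4, take $n+1$ earlier pairs $(\alpha,(q,r_i))$ with finite $r_i>n^2+n$. Either $s$ separates the first of them, or Lemma 8 applies. In the latter case its word separates $\alpha$ from some $(q,r_i)$.
- For a pair added in step 3, prefix $s$ with an instance from $q$ to $p$ of duration $r-1$. The result separates $(q,r)$ from $(q,\infty)$. So it separates either $(\alpha,(q,\infty))$ or the chosen successor, and in the latter case we continue as in the first item.

Proposition 4 tells us which alternative holds. After $O(n^4)$ steps we reach $(\kappa,\kappa')$. Each step adds a constant number of blocks of polynomial length, and no exponent needs to exceed the largest finite counter or interval length in the input. □

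**Theorem 2.** *For discrete-time DTAs with one slow clock and $k$ fast clocks with constants at most $m$, equivalence is decidable in time polynomial in their size and $(m+2)^k$. If the languages differ, a timed string in their symmetric difference is computable in run-length form within the same bound.*

*Proof.* Apply Proposition 10 to the two initial configurations in the disjoint union of the two sets of modes. Then delete trailing ticks. □

For identification we need one more consequence of Corollary 9. A difference that occurs far from an expiry also occurs periodically at larger counter values.

**Lemma 11.** *Suppose $(q,r)u\not\sim(q,r)u'$, where $\max(\|u\|,\|u'\|)+n^2+n<r<\infty$. Then there is a number $1\le d\le n^2$ such that $(q,r+id)u\not\sim(q,r+id)u'$ for all but at most $B$ values $i\in\mathbb N$.*

*Proof.* Let $s$ be a separating word. Let $s_0$ be a prefix of $s$ of duration $n^2$, or all of $s$ if $\|s\|<n^2$. We apply (F1) to $us_0$ and $u's_0$.

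If neither is plain, or if both are plain and $s_0=s$, then $s$ separates for all counters $r'\ge r$. Take $d=1$.

If both are plain and $\|s_0\|=n^2$, the pair of modes repeats along $s_0$ around a factor of duration $1\le d\le n^2$. Inserting $i$ more copies of this factor gives a separating word for $r+id$.

Finally, suppose that only $u's_0$ is plain, and put $t=\|u's_0\|$. From any $(q,r')$ with $r'\ge r$, the two words lead to a fixed configuration $\alpha$ and to $(p,r'-t)$ for a fixed $p$. Moreover $\alpha\not\sim(p,r-t)$.

If $\alpha\not\sim(p,\infty)$, Corollary 9 gives the claim with $d=1$. Otherwise some word separates $(p,r-t)$ from $(p,\infty)$. By (F2) it starts with a plain word of duration $r-t-1\ge n$, which contains a cycle of duration $1\le d\le n$. Repeating this cycle shows that $(p,r-t+id)\not\sim(p,\infty)\sim\alpha$ for every $i$. □

## 6. DTAs with one slow clock are efficiently identifiable

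Our algorithm explores the target letter by letter until it finds a word $v$ that can be repeated. It then describes the behaviors after $zv^jw$, for a whole range of $j$, by one small table called a *sheet*. It uses the sheet up to the first $j$ at which the table is wrong, and resumes exploring there. The main point is that this happens only close to a reset or expiry of the target, even if $v$ was guessed badly.

We first assume that the algorithm's questions about the target are answered correctly. Section 6.4 obtains the answers from a sample.

### 6.1. An algorithm for identifying DTAs with one slow clock

The algorithm runs in stages $N=1,2,\dots$. Stage $N$ uses the polynomial bounds
$$n=N(N+1),\qquad B=n^2+2n,\qquad G=nN,\qquad W=nG,$$
$$K=(B+1)n^3+(n+2)W,\qquad U=KG.$$
Each of $W+G$, $WG$, $n^2+n$ and $(n+1)N$ is less than $U$.

Let $\iota(u)$ be the number of trailing ticks of $u$, capped at $N$. Call $u$ *idle* if $\iota(u)=N$. Write $u\equiv u'$ if $\iota(u)=\iota(u')$ and $us$, $u's$ have the same label for all $s$. This relation is preserved by appending letters.

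A sheet has a *root* $z$ and a *spine* $v$, and is of one of two kinds:

- in a *busy* sheet, $\iota(z)=0$, $v$ ends in an event, and $1\le\|v\|\le G$;
- in an *idle* sheet, $z$ is idle and $v=\bullet$.

In both cases $\iota(zv^jw)$ does not depend on $j$. Put $g=\|v\|$. An equation $u\doteq u'$ *holds at* $j$ if $zv^ju\equiv zv^ju'$. It *passes* if it holds at $0,\dots,K$.

**Algorithm 2** Building a sheet with root $z$ and spine $v$

Start with the set of *rows* $R=\{\varepsilon\}$. While some $(w,a)\in R\times\Gamma$ is untreated, take one with least $\|wa\|$ and apply the first applicable rule.

1. *Reset.* If $a\in\Sigma$ and $wa\doteq vwa$ passes, record this equation.
2. *Jump.* If the sheet is busy and $zwa$ is idle, record $vwa\doteq wa\bullet^g$.
3. *Wait.* If the sheet is idle, $a=\bullet$ and $zw$ is idle, record $w\bullet\doteq\bullet w$.
4. *Merge.* If $wa\doteq v^ew'$ passes for some $w'\in R$ and $e\ge0$ with $\|wa\|=\|v^ew'\|$, record the first such equation.
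5. *Extend.* Add $wa$ to $R$, and fail if $|R|>W$.

Call $j$ *bad* if a recorded equation does not hold at $j$, or if $zv^jw$ and $zw$ have different labels for some row $w$. Let $J$ be the least bad index, or $\infty$ if there is none. Succeed if $J>K$, and fail otherwise.

The rows are closed under prefixes, so they have length less than $W$. Both sides of each equation therefore have duration at most $W+G$. The *exit words* of a sheet are the words $zv^jw\bullet$ with $w\in R$ and $\|v^jw\bullet\|=Jg$. There is at most one per row.

The main algorithm maintains pairwise inequivalent words called *nodes*. The operation $\mathrm{node}(u)$ returns the first node equivalent to $u$. If there is none, it makes $u$ a node. Each node has a *trail*, which is empty unless stated otherwise.

**Algorithm 3** Stage $N$

Call $\mathrm{node}(\varepsilon)$. While there is an untreated node $z$:

1. If $z$ is idle, try the spine $\bullet$. If $\iota(z)=0$, try as spines the suffixes of its trail with duration between $1$ and $G$.
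2. If a sheet succeeds, attach the first such sheet to $z$. Call $\mathrm{node}$ on its exit words, and on $zwa$ for each reset or jump $(w,a)$.
3. Otherwise *expand* $z$ by calling $\mathrm{node}(za)$ for every $a\in\Gamma$. A node created in this way gets the trail of $z$ followed by $a$.

The result defines a deterministic transition system. Its *positions* are the expanded nodes and the triples $(z,w,j)$, where $z$ has a sheet, $w$ is a row, and the *age* $jg+\|w\|$ is less than $Jg$. Such a triple stands for the word $zv^jw$ and has the label of $zw$. We identify a node $z$ that has a sheet with $(z,\varepsilon,0)$.

An expanded node $z$ moves on $a$ to $\mathrm{node}(za)$. A tick that would bring the age of $(z,w,j)$ to $Jg$ leads to the node of the exit word. All other moves from $(z,w,j)$ follow the rule applied to $(w,a)$:

| Rule | Next position |
|---|---|
| reset | $\mathrm{node}(zwa)$ |
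| jump | the position reached from $\mathrm{node}(zwa)$ by $jg$ ticks |
| wait | $(z,w,j+1)$ |
| merge | $(z,w',j+e)$ |
| extend | $(z,wa,j)$ |

Jumps are well defined, because ticks from idle positions never enter a busy sheet.

**Proposition 12.** *This transition system gives every word its correct label.*

*Proof.* At a position $(z,w,j)$ we have $j<J$. So its label is correct, and all recorded equations hold at $0,\dots,j$. Chaining them gives $zv^jwa\equiv zwa$ for a reset, and $zv^jwa\equiv zwa\bullet^{jg}$ for a jump. The other moves are immediate. Thus each move on $a$ from a position for $u$ leads to a position for a word equivalent to $ua$. We first obtain this for ticks from idle positions, and then use it for jumps. The claim follows by induction on the input word. □

### 6.2. The number of nodes is polynomial

In Sections 6.2 and 6.3, assume that $N$ is at least $m+1$ and at least the number of modes of the target.

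Add $\iota$ to the modes and to their outputs, keeping only the modes in which every fast clock is at least $\min(\iota,m+1)$. There are now at most $n$ modes, and $u\equiv u'$ means that $u$ and $u'$ reach equivalent configurations. A tick without expiry leaves an idle mode unchanged.

Algorithm 2 depends only on the equivalence class of its root. We may therefore analyze it from any configuration equivalent to the root.

**Lemma 13.** *Let $z$ and $v$ meet the conditions for a busy or idle sheet. Suppose that $z$ is equivalent to $(q,r)$ with $r>2U$, and that $v$ is a plain cycle at $q$. Then the sheet succeeds.*

*Proof.* The continuations of $z$ examined at indices $j\le K$ have duration at most $KG+W+G<r$, so (F1) applies. If a row $w$ is plain from $q$ and $wa$ is not, then the reset equation passes. Hence all rows are plain.

Rows are added in order of duration. If a plain $wa$ agrees with an existing row in its end mode and in its duration modulo $g$, then a merge equation passes. So there are at most $ng\le W$ rows.

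The jump and wait equations hold at all $j\le K$, because ticks leave idle modes unchanged. The labels agree because $v$ is a cycle. Thus $J>K$. □

Call $(q,r)$ *$D$-near* if $r\le D$, or $r=\infty$, or $\mathrm{len}(q)-D\le r\le\mathrm{len}(q)$. There are at most $n(2D+2)$ such configurations. Fresh configurations are $0$-near. If $\kappa$ is $D$-near, then $\kappa u$ is $(D+\|u\|)$-near. We call a word $D$-near if the configuration it reaches is equivalent to a $D$-near one.

**Lemma 14.** *In every successful sheet, the exit words and the words $zwa$ of the reset rules are $4U$-near.*

*Proof.* Let $\kappa_j$ be the configuration reached by $zv^j$.

*Reset rules.* The configurations $\kappa_jwa$ for $0\le j\le K$ are equivalent. If the counter of $\kappa_0$ is infinite, or if one of the words $v^jwa$ causes a reset or expiry from $\kappa_0$, then one of these configurations is $2U$-near. Otherwise their counters are distinct. Since $K+1>nB$, more than $B$ of them share a mode $p$. By Corollary 9 they are equivalent to $(p,\infty)$, which is $0$-near.

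*Exit words.* Let $J$ be finite. Every exit word extends $zv^{J-W}$ by a word of duration $Wg<U$. It therefore suffices to show that $\kappa_{J-W}$ is $3U$-near. Suppose it is not.

Then its counter is finite and exceeds $3U$, and no reset or expiry occurs between $\kappa_{J-K}$ and $\kappa_{J-W}$. This stretch contains at least $n$ copies of $v$. So from index $J-K+n$ on, the modes have a period $e\le n$, and no reset occurs before the next expiry. That expiry comes after index $J$. Hence $\kappa_J=(q,r)$ with $r>2U$, and
$$\kappa_{J-ie}=(q,r+ieg)\qquad\text{whenever }0\le ie\le K-n .$$

If $J$ is bad because of a label, then so is $J-e$, by (F1). If $J$ is bad because of an equation, Lemma 11 applies and gives some $d\le n^2$. The $B+1$ values $i=d,2d,\dots,(B+1)d$ all satisfy $ie\le K-n$, so the equation also fails at one of the indices $J-ie$. Both cases contradict the minimality of $J$. □

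**Lemma 15.** *Stage $N$ creates at most $Z=n(12U+2)$ nodes.*

*Proof.* Nodes are pairwise inequivalent, so it suffices to show that each is $6U$-near. The initial node, and the nodes created by resets and exits, are $4U$-near. An idle node that is expanded is $2U$-near by Lemma 13. Since jumps create only idle nodes, every expanded node with an empty trail is $4U$-near.

Consider a node $z_0u$ with nonempty trail $u$. Then $z_0$ has an empty trail, and $z_0u'$ is an expanded node for every proper prefix $u'$ of $u$. Choose a $4U$-near configuration $\kappa$ equivalent to $z_0$, and suppose that $\kappa u$ is not $5U$-near. Then $\|u\|>U$. During its last $U$ ticks, the computation on $u$ has no reset or expiry, and its counters exceed $5U$.

By Lemma 13, no expanded node on this part is idle. So within its first $(n+1)N$ ticks, events occur at $n+1$ distinct times, with consecutive times less than $N$ apart. Two of these events lead to the same mode. The word between them is a plain cycle of duration between $1$ and $G$, and it is a suffix of the trail of the later node. By Lemma 13 that node receives a sheet, although it was expanded. This contradiction shows that $z_0u$ is $5U$-near.

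Finally, the root of a busy sheet is not idle, so it was not created by a jump and is $5U$-near. The nodes created by its jumps are therefore $6U$-near. □

### 6.3. The sheets form a DTA

A DTA can reset its clock only at an event, whereas our transition system can change sheets while waiting. The DTA must therefore remember the clock value at which the current sheet began. We show that there are few such values.

Call an idle word $z$ *timeless* if $z\bullet\equiv z$. For an idle $z$ we have:

**(F3)** If $z\bullet^d\equiv z$ for some $d\ge1$, then $z$ is timeless.

Indeed, all sufficiently long delays are equivalent, so $z\equiv z\bullet^{id}\equiv z\bullet^{id+1}\equiv z\bullet$ for large $i$. A timeless node receives a sheet with one row and $J=\infty$, in which every event uses the reset rule.

Define a weighted *waiting graph* on the idle nodes. An expanded node has an edge of weight $1$ to its successor under a tick. A node with a sheet of finite $J$ has an edge of weight $J$ to the exit node of each row $w$ for which $zw$ is idle. Timeless nodes have no outgoing edges.

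**Lemma 16.** *If $z$ is not timeless, the paths from a given node $z_1$ to $z$ in the waiting graph have at most $N$ different weights.*

*Proof.* An idle state of the target is described by a location and a value of $x$, since all fast clocks exceed $m$. By (F3), a word that is not timeless is equivalent to at most one such state per location, and hence to at most $N$ of them.

Let $x_1$ be the value of $x$ after $z_1$. We claim that if a path of weight $\omega$ leads from $z_1$ to a node that is not timeless, then this node is equivalent to an idle state with $x=x_1+\omega$. The lemma follows from this claim.

We use induction along the path. An edge from an expanded node is immediate. Consider an edge from the root $z'$ of a sheet to the exit node $z''$ of row $w$. The wait equation of this row gives
$$z''\equiv z'\bullet^jw\bullet^{J-\|w\|-j}\qquad\text{for } j=0,W,2W,\dots,NW .$$
Here we use $\|w\|<W$ and $J>(N+1)W$.

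Run these $N+1$ continuations from the state for $z'$ given by the induction. If all of them reset $x$, their last resets lie in the disjoint time intervals $[j,j+\|w\|]$. They then end in $N+1$ different idle states equivalent to $z''$, which is impossible. So one of them has no reset, and it increases $x$ by exactly $J$. □

**Lemma 17.** *The transition system can be converted in polynomial time into an equivalent DTA with one slow clock $x$ and one fast clock $y$ with constants at most $N$. Its numbers of locations and transitions are polynomial in $N$ and $|\Sigma|$.*

*Proof.* *Locations.* Call a position *pinned* if it is a node or has age at least $Jg-N$. There are polynomially many pinned positions.

The DTA resets $y$ at every event. If the event leads to a pinned position, the DTA takes that position as its location and resets $x$. Otherwise it keeps $x$ and enters a location $[z,w,h]$. This location means that the event led to row $w$ of the sheet of $z$, at age $x-h$. The initial location is the node $\varepsilon$, and locations inherit their labels from positions.

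*Long delays.* Waiting from an idle position passes through *segments*. A segment is an expanded node, for one time unit, or one row of an idle sheet, until its exit. Every segment after the first starts at a node. No node is met twice, since it would be timeless by (F3), and waiting never leaves the sheet of a timeless node. So there are at most $Z+1$ segments.

*Transitions.* We determine the position just before the next event.

From $[z,w,h]$, the first $N$ ticks cannot reach an exit. So a delay $y=t<N$ determines the row, and the age is $x-h$. For $y\ge N$ there are two cases. In an idle sheet, we reach a fixed idle row at age $x-h$ and follow its segments. In a busy sheet, the $N$-th tick is a fixed jump $(w',\bullet)$. The position is then the one reached from $\mathrm{node}(zw'\bullet)$ by $x-h-\|w'\bullet\|$ ticks.

The root $z$ of a busy sheet is treated like $[z,\varepsilon,0]$. From any other pinned location, we have $x=y$. After $N$ ticks we are at an idle node, because nodes with $0<\iota<N$ have no sheets, and we follow its segments.

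In all cases we obtain polynomially many guards, each consisting of $y=t<N$ or $y\ge N$ together with an interval for $x$. Under each guard the position is fixed, or lies in a fixed row at age $x-h'$ for a fixed $h'$. The event then leads to a fixed node, or to a fixed row at the same age. At most $N+1$ of these ages give pinned positions, and we separate them by further guards on $x$. We generate all locations in this way, starting from the initial one.

*Counting the offsets.* The root of a busy sheet is entered only initially or by an event, and it is pinned. So $h=0$ for busy sheets.

If $[z,w,h]$ belongs to an idle sheet, then $z$ is not timeless, because some event in its sheet does not use the reset rule. By the construction, $h=h_1+\omega$, where $\omega$ is the weight of a path to $z$ in the waiting graph. The number $h_1$ is $N$ or $\|w'\bullet\|$, so it is at most $W$. By Lemma 16, $h$ takes at most $(W+1)ZN$ values for each $z$. □

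### 6.4. Polynomial characteristic samples

**Theorem 3.** *There is a polynomial-time algorithm with the following property. Let $\mathcal A$ be a discrete-time DTA with one slow clock and $k$ fast clocks with constants at most $m$. Then $L(\mathcal A)$ has a characteristic run-length sample of size polynomial in $|\mathcal A|$ and $(m+2)^k$. The algorithm is not given $k$ or $m$, and it returns a DTA in $\mathcal C(1,1)$.*

*Proof.* *The algorithm.* A stage asks three kinds of questions, which we answer from the sample $S$. Fix an event $a_0$.

- *The label of $u$.* Look it up after deleting trailing ticks. If it is absent, answer "rejected".
- *Whether $u\equiv u'$.* Answer "no" if $\iota(u)\ne\iota(u')$, or if $S$ gives opposite labels to $us$ and $u's$ for some $s$. Here we try $s=\varepsilon$ and every $s$ for which $us$ is an example. Otherwise answer "yes".
- *The least bad index of a sheet.* Consider those $j$ for which $zv^ja_0$ is an example. Return the least one shown to be bad by a "no" answer or by two labels present in $S$. If there is none, return $\infty$.

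Each example determines at most one candidate $s$ or $j$, so these answers take polynomial time.

Run the stages $N=1,\dots,\mathrm{size}(S)$, each followed by the conversion of Lemma 17. Abandon a stage when it exceeds one of the bounds on nodes, segments or locations proved above. Return the first DTA consistent with $S$, which is tested by Proposition 4. If there is none, return a DTA for the empty language.

Trails have length less than $Z$. Each new node extends an older one by a constant number of blocks of polynomial length. Every finite $J$ is bounded by the length of a word described in $S$, so it has polynomially many bits. The total running time is therefore polynomial.

*The characteristic sample.* Let $N^*$ be the maximum of $m+1$ and the number of modes of $\mathcal A$. Run the stages $1,\dots,N^*$ with correct answers. Collect the following words, with trailing ticks deleted and with their correct labels:

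1. every word whose label is asked;
2. for each answer $u\not\equiv u'$ with $\iota(u)=\iota(u')$, the words $us$ and $u's$, where $s$ is given by Proposition 10;
3. for each finite $J$, the word $zv^Ja_0$, and words as in items 1 and 2 that show $J$ to be bad;
4. for each incorrect DTA produced, a distinguishing string from Theorem 2;
5. $N^*$ distinct one-event strings, so that enough stages are run.

Whether $j$ is bad depends only on the configuration reached by $zv^j$, including $\iota$. A finite $J$ is thus smaller than the number of reachable configurations, and has polynomially many bits. Hence the whole collection has polynomial size.

Let $S$ be any sample for $L(\mathcal A)$ that contains this collection. Correctly labeled examples cannot separate equivalent words, and cannot show a good index to be bad. By induction on the sequence of questions, every question up to stage $N^*$ is therefore answered correctly. Item 4 rules out every incorrect DTA produced in these stages. Stage $N^*$ produces a correct DTA, by Proposition 12 and Lemmas 15 and 17. So the algorithm returns a DTA for $L(\mathcal A)$. □

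## 7. The power of slow and fast clocks

Theorems 1 and 3 settle the question for all fixed numbers of slow and fast clocks.

**Corollary 18.** *For fixed $s$ and $k$, the discrete-time class $\mathcal C(s,k)$ is efficiently identifiable from run-length data if and only if $s\le1$.*

A second clock can thus create two different difficulties. Next to a slow clock, a fast clock can force long strings. But a distinguishing string can always be built from polynomially many repeated blocks, and equivalence remains decidable in polynomial time. A second slow clock can force exponentially many different delays, which run-length notation cannot shorten.

The results also sharpen the contrast drawn in [16] between intersection and symmetric difference. The first DTA of Proposition 6 is the product of two one-clock DTAs, one that checks $x$ and one that checks $y$. So an intersection of one-clock languages may contain only strings of exponential run-length size. A nonempty symmetric difference always contains a string of polynomial run-length size, even after a fixed number of fast clocks is added to each automaton.

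## 8. Summary and future work

In discrete time, DTAs with one slow clock and a fixed number of fast clocks have a polynomial-time equivalence test, and they are efficiently identifiable from run-length data. Both results rest on Lemma 8, which limits how often one behavior can recur while the slow clock still matters. Some compression of the examples is necessary by [16], and the restrictions on the clocks are necessary in the sense of Theorem 1.

*Future work.* Our polynomials have high degree, and we have not tried to reduce it. We have not treated dense time. We also leave open whether the class can be learned in polynomial time from membership and equivalence queries, where the difficulty is to find the first bad index of a sheet from an arbitrary counterexample. Finally, the two slow clocks of Proposition 6 are reset in an overlapping pattern. It would be interesting to know whether several slow clocks still admit small distinguishing forms when their resets are nested.
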